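# The Tracking Limit of Long Adaptive Filters in Arbitrary Noise and the Near-Optimality of Error Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much an adaptive filter can lose by relying only on an error nonlinearity. We study a Gaussian random-walk system with independent Gaussian regressors and a well-conditioned drift spectrum, as the filter length tends to infinity. The noise is i.i.d. with a known distribution that need not have a density or any moment. We first derive a scalar formula for the least steady-state excess mean square error of any causal filter. We then compare this limit with stochastic gradient filters, which use a fixed step-size matrix (a scalar for white input and drift). For these filters, the length tends to infinity before the time. For every noise distribution, a suitable nonlinearity started from the true weights matches, arbitrarily closely, the error that the optimal filter has at four times the drift variance. From any fixed initial error level, it comes within a factor 4 of the optimal error for Gaussian scale mixtures, and within a factor 4/e for log-concave noise. All three constants are sharp.

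## I. Introduction

Adaptive filters for non-Gaussian noise are usually designed by choosing a cost function, or equivalently a nonlinearity applied to the error. The least mean fourth algorithm [2] benefits from light-tailed noise, and the sign algorithm [3] tolerates impulses. Sayin, Vanli and Kozat [1] combine high and low powers of the error through a logarithmic cost. Their family includes the least logarithmic absolute difference (LLAD) algorithm, and they analyze it under a random-walk model and an impulsive noise model. Such analyses rank one nonlinearity against another. They do not tell us how well the system can be tracked at all, or how much is lost by restricting the design to a cost function.

The best choice within the gradient class is understood. For small steps it is the score of the noise [4], [5]. For long filters it is the score of the error, whose law is a Gaussian smoothing of the noise law [6]. The same principle underlies Masreliez's approximate filter [7] and variationally optimized online learning of drifting rules [8]. However, optimality in [6], [8] is relative to a prescribed form of update.

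Comparisons with all filters are available when the drift is slow and the noise is regular [9], [10]; see also [11] for recent results on the stationary risk of scalar filters. The posterior Cramér–Rao bound [12] holds at every drift speed, but it degenerates when the noise has infinite Fisher information, as uniform noise does. For a *static* high-dimensional system, the Bayes error is given by the replica formula of Barbier et al. [13]. For static scalar location estimation, smoothed Fisher information governs the finite-sample error [14]. To our knowledge, the exact tracking limit under general noise was not known.

Our contributions are the following: 1) we find the minimum steady-state error of long filters for every noise distribution, under Assumptions 1 and 2 below; 2) we show that, from a known initial state, error nonlinearities lose at most a factor 4 in drift variance; 3) we show that they lose at most about 6 dB in error for Gaussian scale mixtures, which include Bernoulli–Gaussian, Student and symmetric stable noise, and at most 1.68 dB for log-concave noise; 4) we prove that these constants are sharp.

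The proof computes the entropy of the observations through a Hamilton–Jacobi equation. This approach to inference problems is due to Mourrat [15], and Chen and Xia [16] apply it to static generalized linear models. Identifying the solution from a one-sided curvature bound is also a known idea [17], [18]. We give the full argument because our model has a moving signal and unrestricted noise.

Section II states the tracking limit, and Section III constructs the gradient filters. Section IV proves the limit, and Section V compares the two. Examples and conclusions follow in Sections VI and VII.

**Notation:** Vectors and matrices are bold, and $\preceq$ is the semidefinite order. The variable $Z$ is standard normal and independent of everything else. We write $a_+=\max(a,0)$. Constants $C$ do not depend on the filter length $p$.

## II. Tracking Limit With Arbitrary Noise

For $t\ge1$, consider the system

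$$d_t=\mathbf w_{o,t}^T\mathbf x_t+n_t,\qquad \mathbf w_{o,t}=\mathbf w_{o,t-1}+\mathbf q_t\in\mathbb R^p .$$

*Assumption 1:* The variables $\mathbf x_t\sim N(0,\mathbf R)$ with $\mathbf R\succ0$, $\mathbf q_t\sim N(0,\mathbf Q)$, $n_t$, and $\mathbf w_{o,0}\sim N(0,\zeta_0\mathbf R^{-1}/p)$ are mutually independent. The $n_t$ are copies of a real random variable $n$. The law of $n$ and the number $\zeta_0\ge0$ do not depend on $p$. All these laws are known.

*Assumption 2:* The eigenvalues $\kappa_i$ of $p^2\mathbf R^{1/2}\mathbf Q\mathbf R^{1/2}$ lie in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$, and their empirical law converges to a law $\Pi$.

We define the *drift level* as

$$\rho=\Big(\int\sqrt\kappa\,d\Pi\Big)^2 .$$

In the *white case*, $\mathbf R$ and $\mathbf Q$ are multiples of the identity and $\rho=\lim\mathrm{Tr}(\mathbf R)\mathrm{Tr}(\mathbf Q)$.

A causal filter is any function $\mathbf w_t$ of $(\mathbf x_i,d_i)_{i<t}$, possibly randomized. Put $\tilde{\mathbf w}_t=\mathbf w_{o,t}-\mathbf w_t$, $e_{a,t}=\mathbf x_t^T\tilde{\mathbf w}_t$ and $e_t=e_{a,t}+n_t$. Let $\zeta_p(t;\zeta_0)$ be the least excess mean square error (EMSE) $E[e_{a,t}^2]$ over all causal filters. In the proofs we change coordinates so that $\mathbf R=\mathbf I$ and $\mathbf Q=\mathrm{diag}(\kappa_i)/p^2$. The EMSE is then the mean of $S_t=\|\tilde{\mathbf w}_t\|^2$.

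For $s>0$, let $f_s$ be the density of $Y=n+\sqrt sZ$, and define

$$J(s)=\int\frac{(f_s')^2}{f_s},\qquad H(s)=\frac12\int_1^sJ(m)\,dm,\qquad D(s)=s^2J(s).$$

By de Bruijn's identity, $H$ is the entropy of $Y$ up to a constant whenever that entropy is finite. Since $-sf_s'(Y)/f_s(Y)=E[\sqrt sZ\mid Y]$, we have

$$D(s)=\sup_g E\big[2\sqrt sZg(Y)-g^2(Y)\big]=\sup_{g\in C_c^\infty}E\big[2sg'(Y)-g^2(Y)\big].\tag{1}$$

The function $J$ is continuous and nonincreasing, with $0<J(s)\le1/s$. Taking $g(y)$ proportional to $\sin(y/\sqrt s)$ gives $\liminf_{s\to\infty}sJ(s)>0$. Hence $H$ is concave, strictly increasing and unbounded above, and $H(s)\ge\frac12\ln s$ for $s\le1$. There is therefore a unique $\zeta^*(\rho)>0$ with

$$H(\zeta^*(\rho))=\min_{m>0}\Big\{H(m)+\frac{\rho}{8m}\Big\}.\tag{2}$$

**Theorem 1:** *Under Assumptions 1 and 2, for every noise law and every $\zeta_0\ge0$,*

$$\lim_{T\to\infty}\limsup_{p\to\infty}\sup_{t\ge Tp}\big|\zeta_p(t;\zeta_0)-\zeta^*(\rho)\big|=0 .$$

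Thus $\zeta^*$ is the optimal steady-state EMSE in either order of the limits. The proof is in Section IV.

**Remark 2.1:** Rearranging (2) shows that $\zeta^*$ is the inverse of the increasing function

$$\Lambda(\zeta)=4\max_{0<m\le\zeta}\;m\int_m^\zeta J(s)\,ds .\tag{3}$$

So $\Lambda(\zeta)$ is the largest drift level that can be tracked with EMSE $\zeta$. If $J(0+)<\infty$ and $\rho\to0$, we recover the familiar slow-drift expression $\zeta^*\sim\sqrt{\rho/J(0+)}$.

**Remark 2.2:** A known component of the weight path can be subtracted from the data. Hence the optimal EMSE does not depend on the prior mean, and it is nondecreasing in the prior covariance. Revealing $\mathbf w_{o,t-t'}$, or discarding the data up to that time, gives

$$\zeta_p(t';0)\le\zeta_p(t;\zeta_0)\le\zeta_p(t';\zeta_0+\kappa_+t/p),\qquad t'\le t.\tag{4}$$

## III. Near-Optimal Algorithms

Let $\mathbf M\succ0$ solve $\mathbf M\mathbf R\mathbf M=\mathbf Q/\rho$, which is the classical shape of an optimal tracking gain [19]. We consider

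$$\mathbf w_{t+1}=\mathbf w_t+\mathbf M\mathbf x_t\,g_t(e_t),\qquad \mathbf w_1=0 .\tag{5}$$

In the white case $\mathbf M$ is a scalar, so this is the usual $O(p)$ update. In our coordinates $\mathbf M=\mathrm{diag}(\gamma_{\kappa_i})/p$, where $\gamma_\kappa=\sqrt{\kappa/\rho}$ and $\int\gamma_\kappa d\Pi=1$. Following the notation of [1], [6], put

$$h_G(v)=E[g'(n+\sqrt vZ)],\qquad h_U(v)=E[g^2(n+\sqrt vZ)].$$

The next lemma is a standard type of long-filter limit; compare [8].

**Lemma 1:** *Let $g_t=g$ be bounded and Lipschitz, with $h_G$ and $h_U$ Lipschitz on $[0,\infty)$. Then $S_{\lfloor\tau p\rfloor}\to v(\tau)=\int v_\kappa(\tau)d\Pi$ in $L^1$ for each $\tau>0$, where*

$$\dot v_\kappa=\kappa-2\gamma_\kappa h_G(v)v_\kappa+\gamma_\kappa^2h_U(v),\qquad v_\kappa(0)=\zeta_0 .\tag{6}$$

*The same holds if $g$ is switched at finitely many fixed values of $t/p$.*

*Proof:* For $|b_i|\le1$, put $S_t^b=\sum_ib_i\tilde w_{t,i}^2$. By Gaussian integration by parts, the conditional mean of $S^b_{t+1}-S^b_t$ is

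$$\frac1p\sum_ib_i\Big[\frac{\kappa_i+\gamma_{\kappa_i}^2h_U(S_t)}p-2\gamma_{\kappa_i}h_G(S_t)\tilde w_{t,i}^2\Big]+O(p^{-2}).$$

Its conditional variance is $O((1+S_t)/p^2)$. Over $O(p)$ steps, $E[S_t]$ therefore stays bounded and the martingale part is $O(p^{-1/2})$ in $L^2$. It follows that

$$\epsilon_t=\sup_bE\Big|S^b_t-p^{-1}\sum_ib_iv_{\kappa_i}(t/p)\Big|$$

satisfies $\epsilon_t\le o(1)+(C/p)\sum_{l<t}\epsilon_l$. Gronwall's inequality completes the proof. $\square$

We say that a filter *attains* the level $s$ if

$$\limsup_{T\to\infty}\limsup_{p\to\infty}E\big[e^2_{a,\lfloor Tp\rfloor}\big]\le s .$$

The following is a rigorous form of the optimum design principle of [6].

**Theorem 2:** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\zeta_0=0$ and $D(s)>\rho$, or that $\zeta_0$ is arbitrary and $D>\rho$ on $[s,\infty)$. Then (5) attains $s$ with a deterministic schedule that uses finitely many smooth bounded nonlinearities. In the white case with $\zeta_0=0$, one nonlinearity suffices.*

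*(b) In the white case, suppose that $D<\rho$ on $(0,s]$. Then no filter $\mathbf w_{t+1}=\mathbf w_t+\mathbf x_tg_t(e_t,\|\mathbf x_t\|)/p$ attains a level below $s$, even if the measurable function $g_t$ depends on all earlier data.*

*Proof:* Part (b) is proved in Appendix D. For (a), put $u_\kappa=v_\kappa/\gamma_\kappa$ and $\gamma_-=\gamma_{\kappa_-}$. Then $v\le\max_\kappa u_\kappa$, and (6) becomes

$$\dot u_\kappa=\gamma_\kappa\big[\rho+h_U(v)-2h_G(v)u_\kappa\big].$$

Let $\bar u_0=\max(s,\zeta_0/\gamma_-)$, and choose $\epsilon>0$ with $D>\rho+\epsilon$ on $[s,\bar u_0]$. We keep every $u_\kappa$ below the barrier $\bar u(\tau)=\max(s,\bar u_0-\gamma_-\epsilon\tau)$.

For each $\bar u\in[s,\bar u_0]$ and $v\in[0,\bar u]$, some Schwartz function $g$ satisfies

$$2\bar uh_G(v)-h_U(v)>\rho+\epsilon .\tag{7}$$

For $v=\bar u$ this follows from (1). For $v<\bar u$, convolve that function with the $N(0,\bar u-v)$ density and use Jensen's inequality.

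By compactness, finitely many functions cover all pairs $(v,\bar u)$. The pair moves at bounded speed, so we can always select a function for which (7) remains valid for a fixed positive time. We make these selections along the deterministic solution of (6).

Whenever $u_\kappa=\bar u$, we then have $\dot u_\kappa<-\gamma_-\epsilon$. The barrier is never crossed, so eventually $v\le s$, and Lemma 1 applies. In the white case with $\zeta_0=0$, contact with the barrier occurs only at $v=\bar u=s$, so one function suffices. $\square$

**Remark 3.1:** Part (b) covers every member of the logarithmic family in [1], including the normalized ones. It also covers mixed-norm, switched-norm and variable step-size updates of the stated form.

## IV. Performance Analysis of the Optimal Filter

On horizons $t\le Tp$, we may replace $n$ by a bounded variable that depends on $p$ and differs from $n$ with probability at most $p^{-2}$. The data then change with probability $O(1/p)$. Estimates can be projected onto a fixed large ball at a cost of $o(1)$, so the optimal EMSE changes by $o(1)$. The corresponding functions $J$ and $H$ converge to the original ones, because $1-sJ(s)$ is the minimum mean square error of $Z$ given $Y$.

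We use this replacement in this section and in Appendices A and B to justify differentiation under integrals. The estimates that control the limit $p\to\infty$ are uniform in the noise law.

### A. Entropy of the Observations

Let $\mathbf n$ consist of $N$ noise samples, and let $\mathbf y=\mathbf n+\mathbf a$ with independent $\mathbf a\sim N(0,\boldsymbol\Sigma)$, $\boldsymbol\Sigma\succ0$. Let $\Phi(\boldsymbol\Sigma)$ be the entropy of $\mathbf y$ minus $N$ times the entropy of $n+Z$. If $f$ is the density of $\mathbf y$, its score and Fisher matrix are

$$\mathbf u=-\nabla\ln f(\mathbf y)=\boldsymbol\Sigma^{-1}E[\mathbf a\mid\mathbf y],\qquad \mathbf J=E[\mathbf u\mathbf u^T].$$

**Lemma 2:** *We have $\nabla\Phi=\mathbf J/2$ and $0\preceq\mathbf J\preceq\boldsymbol\Sigma^{-1}$. The second derivative of $\Phi$ in any symmetric direction $\boldsymbol\Delta$ is at most $\frac12\mathrm{Tr}[(\boldsymbol\Sigma^{-1}\boldsymbol\Delta)^2]$.*

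*Proof:* The first claims follow from de Bruijn's identity and Jensen's inequality. The second derivative equals

$$-\tfrac12E\,\mathrm{Tr}\big[(\boldsymbol\Delta\nabla^2\ln f)^2\big].$$

For $\boldsymbol\Delta=\mathbf I$ this is the usual formula for the derivative of Fisher information along the heat flow [20]. A linear change of variables gives it for $\boldsymbol\Delta\succ0$. Both sides are quadratic forms in $\boldsymbol\Delta$, so it holds in general.

Now $\nabla^2\ln f=\mathbf B-\boldsymbol\Sigma^{-1}$, where $\mathbf B=\boldsymbol\Sigma^{-1}\mathrm{Cov}(\mathbf a|\mathbf y)\boldsymbol\Sigma^{-1}\succeq0$. Expand the square, and use $\mathrm{Tr}[(\boldsymbol\Delta\mathbf B)^2]\ge0$ and $E[\mathbf B]\preceq\boldsymbol\Sigma^{-1}$. $\square$

For $j>0$, define the finite convex function $H^*(j)=\sup_{m>0}\{H(m)-jm/2\}$. Then

$$jm/2+H^*(j)\ge H(m),\quad\text{with equality at } j=J(m).\tag{8}$$

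We first treat weights that are constant on each of $L$ blocks, of lengths $N_k$ with $N_k/p\to\delta>0$. For $t$ in block $k$, let

$$y_t=\mathbf x_t^T\boldsymbol\theta_k/\sqrt p+\sqrt{s_k}\,z_t+n_t ,\tag{9}$$

where the $z_t$ are independent standard normal variables. The vectors $(\theta_{1,i},\dots,\theta_{L,i})$ are independent over $i$ with laws $N(0,\lambda\mathbf K(\kappa_i))$, where $\lambda\ge0$ and $\mathbf K(\cdot)\succeq0$ is continuous. Let $\boldsymbol\Sigma$ be the covariance of $\mathbf y-\mathbf n$ given the regressors, and put

$$U_p(\lambda,\mathbf s)=\frac1pE[\Phi(\boldsymbol\Sigma)],\qquad G(\lambda,\mathbf j)=\frac12\int\ln\det\big(\mathbf I+\lambda\delta\mathbf K(\kappa)\,\mathrm{diag}(\mathbf j)\big)d\Pi .$$

**Lemma 3:** *If all $s_k\ge s_0>0$, then*

$$\lim_{p\to\infty}U_p(\lambda,\mathbf s)=\inf_{\mathbf j\in(0,1/s_0]^L}\Big\{G(\lambda,\mathbf j)+\delta\sum_k\Big[\frac{j_ks_k}2+H^*(j_k)\Big]\Big\}.\tag{10}$$

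The proof is in Appendix A.

### B. Transient Analysis

Fix $T>0$, and put $t_p=\lfloor Tp\rfloor$ and $\boldsymbol\theta=\sqrt p\,\mathbf w_{o,t_p}$. For $|r|\le1/(2\zeta_0+2\kappa_+T)$, tilt the Gaussian law of the weight path by the factor $\exp(-r\|\boldsymbol\theta\|^2/2)$. Allowing both signs of $r$ will give both bounds on the EMSE.

Let $\boldsymbol\Sigma_r$ be the tilted covariance of $(\mathbf x_t^T\mathbf w_{o,t})_{1\le t<t_p}$ given the regressors, and define

$$F_p^s(r)=\frac1{2p}\sum_i\ln\big(1+r(\zeta_0+\kappa_it_p/p)\big)+\frac1pE[\Phi(\boldsymbol\Sigma_r+s\mathbf I)].$$

Write $\zeta_p^s\ge\zeta_p$ for the optimal EMSE when independent $N(0,s)$ noise is added to each observation.

The limit of $F^s_p$ is the value of a control problem. For a measurable control $j:[0,T]\to(0,1/s]$, let

$$\dot P_\kappa=\kappa-jP_\kappa^2,\qquad P_\kappa(0)=\zeta_0,\qquad P=\int P_\kappa\,d\Pi,$$

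$$\Gamma(j)=\int_0^T\Big[\frac{j(P+s)}2+H^*(j)\Big]d\tau,$$

$$V_s(T,r)=\inf_j\Big\{\Gamma(j)+\frac12\int\ln(1+rP_\kappa(T))\,d\Pi\Big\}.$$

We abbreviate $V_s(T)=V_s(T,0)$.

**Lemma 4:** *For $s>0$, the function $F_p^s$ is concave, with derivative $\zeta_p^s(t_p;\zeta_0)/2$ at $r=0$. Moreover, $F_p^s(r)\to V_s(T,r)$.*

*Proof:* Under the tilt $r$, observe $\mathbf y'=\sqrt{r'-r}\,\boldsymbol\theta+\mathbf z$, where $r'>r$ and $\mathbf z$ is an independent standard normal vector. Given $\mathbf y'$, the path is Gaussian with a known mean and the covariance of the tilt $r'$. Entropy is translation invariant, so

$$p\big[F_p^s(r')-F_p^s(r)\big]=I(\boldsymbol\theta;\mathbf y')-I(\mathbf y';\text{data})=I(\boldsymbol\theta;\mathbf y'\mid\text{data}).$$

The derivative of the right side in $r'$ is half the minimum mean square error of $\boldsymbol\theta$ given the data and $\mathbf y'$ [21]. That error is nonincreasing in $r'$, which proves the first assertion.

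Next, divide $[0,T]$ into $L$ blocks of length $\delta$, and freeze the weights at the start of each block. Let $\mathbf a$ and $\bar{\mathbf a}$ be the original and frozen noiseless outputs. Then $E\|\mathbf a-\bar{\mathbf a}\|^2\le C\delta p$, while $E\|\mathbf a\|^2+E\|\bar{\mathbf a}\|^2\le Cp$. By Cauchy–Schwarz, their conditional covariances differ by at most $Cp\sqrt\delta$ in expected trace norm. By Lemma 2, freezing changes $F_p^s$ by at most $C\sqrt\delta/s$.

Lemma 3 applies to the frozen model, since rounding the block endpoints contributes $o(1)$. Successive Gaussian conditioning factors the determinant in (10), multiplied by $1+r(\zeta_0+\kappa T)$, as

$$(1+rP_{\kappa,L+1})\prod_{k=1}^L(1+\delta j_kP_{\kappa,k}),$$

where

$$P_{\kappa,1}=\zeta_0,\qquad P_{\kappa,k+1}=\frac{P_{\kappa,k}}{1+\delta j_kP_{\kappa,k}}+\kappa\delta .$$

The resulting objective equals that of $V_s(T,r)$ on blockwise constant controls, up to a uniform $O(\delta)$. Averaging an arbitrary control over each block changes $P_\kappa$ by $O(\delta)$ and does not increase $\int H^*(j)$. Letting $\delta\to0$ completes the proof. $\square$

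The added noise can be removed because the drift itself smooths the observations.

**Lemma 5:** *Let $\zeta_0=0$ and $p\ge4$, and restrict $r$ further to $[0,1]$. The first assertion of Lemma 4 also holds for $s=0$, and for $0<s\le1$,*

$$0\le F_p^s(r)-F_p^0(r)\le Cs\,\big(1+T+\ln(1/s)\big),$$

*where $C$ depends only on $\kappa_-$.*

The proof is in Appendix B.

### C. Steady-State Analysis

Put $c_s=\inf_{m>0}\{H(m+s)+\rho/(8m)\}$. As $s\downarrow0$, we have $c_s\downarrow c_0=H(\zeta^*)$.

**Lemma 6:** *For every $\zeta_0$,*

$$V_s(T)\le Tc_s+\tfrac12\ln\big(1+\zeta_0/\sqrt{\kappa_-s}\big).\tag{11}$$

*For $\zeta_0=0$, $s\le1$ and $T\ge2$, with $C$ independent of $s$ and $T$,*

$$V_s(T)\ge Tc_0-C\ln(T/s).\tag{12}$$

*Proof:* For a constant control, solving the Riccati equation gives

$$\exp\int_0^TjP_\kappa\,d\tau=\cosh(T\sqrt{\kappa j})+\zeta_0\sqrt{j/\kappa}\,\sinh(T\sqrt{\kappa j}).$$

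Thus $\Gamma(j)$ is at most $T[\frac12\sqrt{\rho j}+js/2+H^*(j)]$ plus the last term of (11). Take $j=J(m+s)$, and use (8) together with

$$\tfrac12\sqrt{\rho j}=\min_{m>0}\Big\{\frac{jm}2+\frac\rho{8m}\Big\}.\tag{13}$$

This proves (11).

For (12), the integrand of $\Gamma$ is at least $H(s)\ge\frac12\ln s$ on $[0,1]$. On $[1,T]$,

$$\frac{jP_\kappa}2=\frac14\Big(jP_\kappa+\frac\kappa{P_\kappa}\Big)-\frac14\frac{d\ln P_\kappa}{d\tau}\ge\frac12\sqrt{\kappa j}-\frac14\frac{d\ln P_\kappa}{d\tau}.$$

By (8) and (13), $\frac12\sqrt{\rho j}+H^*(j)\ge c_0$. Finally, $P_\kappa(T)\le\kappa_+T$, and $j\le1/s$ gives $P_\kappa(1)\ge\sqrt{\kappa s}\tanh\sqrt{\kappa/s}$. Integration proves (12). $\square$

*Proof of Theorem 1:* We show that $H(\text{EMSE})$ is the rate at which $V_s$ grows with the horizon.

*i) Upper bound.* Fix $s,T>0$ and let $\bar\zeta=\limsup_p\zeta_p(\lfloor Tp\rfloor;\zeta_0)$. Use the control problem with initial value $\zeta_0+\kappa_+T$. By (4) and Lemma 4, for $0<T'\le T$ and small $r>0$,

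$$V_s(T',-r)\le V_s(T')-r\bar\zeta/2 .$$

Choose a control within $r^2$ of the infimum on the left. It satisfies

$$\Gamma(j)-rP(T')/2\le V_s(T')-r\bar\zeta/2+O(r^2).$$

Since $\Gamma(j)\ge V_s(T')$ and $P$ is bounded, we get $P(T')\ge\bar\zeta-O(r)$ and $\Gamma(j)\le V_s(T')+O(r)$.

Delete the last interval of length $\eta$ from this control. Using $\dot P\le\kappa_+$ and (8), and letting $r\to0$, we obtain

$$V_s(T')-V_s(T'-\eta)\ge\eta H\big(s+(\bar\zeta-\kappa_+\eta)_+\big).$$

Sum over an equal partition of $[0,T]$ and let $\eta\to0$. By (11), $H(s+\bar\zeta)\le c_s+O(T^{-1}\ln T)$ for fixed $s$. Letting $T\to\infty$ and then $s\to0$ gives

$$\limsup_{T\to\infty}\limsup_{p\to\infty}\zeta_p(\lfloor Tp\rfloor;\zeta_0)\le\zeta^* .\tag{14}$$

Appendix C extends (14) uniformly to all $t\ge Tp$.

*ii) Lower bound.* Use the initial value $0$. Fix $\eta>0$, let $T$ be a large multiple of $\eta$, and set $r=T^{-2}$ and $s=T^{-4}$. The number $\underline\zeta=\liminf_p\zeta_p(\lfloor Tp\rfloor;0)$ is nondecreasing in $T$ by (4), and bounded by (14). By (4) and Lemmas 4 and 5, uniformly in $0<T'\le T$,

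$$V_s(T',r)\le V_s(T')+r\underline\zeta/2+O(T^{-3}).$$

Choose a control within $T^{-3}$ of the infimum on the left. Since $P_\kappa\le\kappa_+T$, we have $\ln(1+rP_\kappa)\ge rP_\kappa(1-\kappa_+/T)$. As before, it follows that

$$P(T')\le\underline\zeta+O(1/T),\qquad \Gamma(j)\le V_s(T')+O(T^{-2}).$$

Extend the control for a time $\eta$ by the constant $J(s+P(T')+\kappa_+\eta)$. By (8),

$$V_s(T'+\eta)-V_s(T')\le\eta H\big(\underline\zeta+\kappa_+\eta+O(1/T)\big)+O(T^{-2}).$$

This also holds at $T'=0$, where $P=0$. Summing and applying (12) gives

$$H\big(\underline\zeta+\kappa_+\eta+O(1/T)\big)\ge c_0-O(T^{-1}\ln T).$$

Let $T\to\infty$ and then $\eta\to0$ to get $\lim_T\underline\zeta\ge\zeta^*$. By (4), this lower bound holds uniformly over $t\ge Tp$ and for every $\zeta_0$. $\square$

## V. Comparison With the Optimal Filter

Define

$$\zeta_N(\rho)=\inf\{s>0:\ D(s)>\rho\}.$$

By Theorem 2(a), the filter (5) attains every level above $\zeta_N$ when $\zeta_0=0$.

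**Theorem 3:** *Let Assumptions 1 and 2 hold.*

*(i) For every noise law, $\zeta^*(\rho)\le\zeta_N(\rho)\le\zeta^*(4\rho)$.*

*(ii) If the noise is a scale mixture of centered Gaussians, then $\zeta_N(\rho)\le4\,\zeta^*(\rho)$.*

*(iii) If the noise is log-concave, then $\zeta_N(\rho)\le(4/\mathrm e)\,\zeta^*(\rho)$.*

*In (ii) and (iii), every level above $\zeta_N$ is attained from every $\zeta_0$. None of the three constants can be lowered, even in the white case with all the filters of Theorem 2(b) allowed.*

### A. Proof of the Bounds

*Arbitrary noise.* Taking $m=s/2$ in (3) gives $\Lambda(s)\ge D(s)$, so $\zeta^*\le\zeta_N$. Now put $\zeta=\zeta^*(4\rho)$. If $D\le\rho$ on $(0,\zeta]$, the maximizer $m>0$ in (3) would satisfy

$$4\rho=4m\int_m^\zeta J(s)\,ds\le4\rho\,(1-m/\zeta),$$

which is impossible. This proves (i).

*Scale mixtures.* We claim that $s^{3/2}J(s)$ is nondecreasing. Let $\sigma^2$ be the random variance of the noise. Then $(n+\sqrt sZ)/\sqrt s$ has the law of $Y=Z/\sqrt a$, where $a=s/(s+\sigma^2)$. Its Fisher information is $sJ(s)$ and its score is

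$$g(y)=yb(y),\qquad b(y)=E[a\mid Y=y].$$

The function $b$ is nonincreasing in $|y|$, since its derivative in $y^2$ is $-\frac12\mathrm{Var}(a\mid Y=y)$.

Replace $s$ by $s'=c^2s$ with $c\ge1$, and write $a'$ and $Y'$ for the new variables. Since $a\le a'\le c^2a$, the density of $Y'$ is at most $c$ times that of $Y$. Hence $E[g^2(Y')]\le c\,sJ(s)$. Also,

$$E[a'Y'g(Y')]=E\big[Z^2b(Z/\sqrt{a'})\big]\ge E\big[Z^2b(Z/\sqrt a)\big]=sJ(s).$$

The score of $Y'$ is $E[a'Y'\mid Y']$. Cauchy–Schwarz therefore gives $s'J(s')\ge sJ(s)/c$, which is the claim.

By the claim and (3),

$$\rho=\Lambda(\zeta^*)\le D(\zeta^*)\max_{0<x\le1}8(\sqrt x-x)=2D(\zeta^*).$$

The claim also gives $D(k\zeta^*)\ge\sqrt k\,D(\zeta^*)>\rho$ for $k>4$. This proves (ii).

*Log-concave noise.* Here $f_s$ is log-concave, so $\ell=-(\ln f_s)''$ lies in $[0,1/s]$. Since $J=E[\ell]$ and $J'=-E[\ell^2]\ge-J/s$, the function $sJ(s)$ is nondecreasing. Hence

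$$\rho\le D(\zeta^*)\max_{0<x\le1}4x\ln(1/x)=\frac4{\mathrm e}D(\zeta^*),$$

and $D(k\zeta^*)\ge kD(\zeta^*)>\rho$ for $k>4/\mathrm e$. This proves (iii).

In both classes $D$ is strictly increasing, so Theorem 2(a) applies for every $\zeta_0$.

### B. Sharpness of the Constants

In each case we exhibit an interval $(0,s]$ on which $D<\rho$, and then apply Theorem 2(b).

*Arbitrary noise.* Fix $0<k<k'<4$. From $s^{-2}=\int_0^\infty\lambda\mathrm e^{-\lambda s}d\lambda$, we can approximate $s^{-2}$ from below by finite sums

$$J_\infty(s)=\frac12\sum_lb_l^2\omega_l^2\,\mathrm e^{-\omega_l^2s}\le s^{-2}$$

with distinct $\omega_l>0$. Choose the sum and $m\in(0,1)$ so that $4m\int_m^1J_\infty>k'$.

Let $\varphi_v$ denote the $N(0,v)$ density. For small $\epsilon$ and $\sigma=\epsilon^{-2}$, take the noise density proportional to $\varphi_{\sigma^2}(x)(1+\epsilon\sum_lb_l\cos\omega_lx)$. With $a=\sigma^2/(\sigma^2+s)$,

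$$f_s(y)\propto\varphi_{\sigma^2+s}(y)\Big(1+\epsilon\sum_lb_l\,\mathrm e^{-a\omega_l^2s/2}\cos(a\omega_ly)\Big).$$

The Gaussian factor contributes $O(\epsilon^2)$ to the score in $L^2$, and the sines from the other factor are asymptotically orthogonal. Thus $J/\epsilon^2\to J_\infty$ uniformly on $(0,2]$.

Take $\rho=\epsilon^2k'/k$. For small $\epsilon$, (3) gives $\zeta^*(k\rho)\le1$, while $D<\rho$ on $(0,2]$. So $4$ cannot be replaced by $k$ in (i).

*Scale mixtures.* Let the noise be $0$ with probability $\epsilon=\sigma^{-5/4}$ and $N(0,\sigma^2)$ otherwise, and let $\sigma\to\infty$. Then $f_s=\epsilon\varphi_s+(1-\epsilon)\varphi_{\sigma^2+s}$, and $\sqrt{2\pi}\sigma f_s\to1$ pointwise. By dominated convergence,

$$\int\frac{(\epsilon\varphi_s')^2}{f_s}\sim As^{-3/2},\qquad A=\frac{\sigma^{-3/2}}{2\sqrt2}.$$

The corresponding integral for the wide component is at most $\sigma^{-2}=o(A)$. Hence $J(s)/A\to s^{-3/2}$, and $m=1/4$ in (3) gives $\liminf\Lambda(1)/A\ge2$.

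Fix $0<k<2$ and $s<k^2$, and take $\rho=kA$. For large $\sigma$ we have $\zeta^*(\rho)\le1$, while the increasing function $D$ is below $\rho$ on $(0,s]$. Since $s$ can be arbitrarily close to $4$, (ii) is sharp.

*Log-concave noise.* For $n=0$ we have $J(s)=1/s$, so $D(s)=s$ and $\zeta^*=\mathrm e\rho/4$. The ratio is exactly $4/\mathrm e$, and Gaussian noise of vanishing variance approaches it. $\square$

## VI. Numerical Examples

The values below are evaluations of our formulas, not simulations.

*Scenario 1 (impulsive noise):* Take the model of [1], with background variance $\sigma^2>0$ and Gaussian impulses of frequency $\nu<1$, and let the impulse variance tend to infinity. Then $J(s)\to(1-\nu)/(\sigma^2+s)$. The upper bound follows from convexity of Fisher information, and the lower bound from (1). Equation (2) gives

$$\zeta^*=(\sigma^2+m)\exp\Big(\frac m{\sigma^2+m}\Big)-\sigma^2,\qquad 4(1-\nu)m^2=\rho(\sigma^2+m),$$

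while $\zeta_N$ solves $(1-\nu)\zeta_N^2=\rho(\sigma^2+\zeta_N)$.

| $\rho/((1-\nu)\sigma^2)$ | $\zeta^*/\sigma^2$ | $\zeta_N/\sigma^2$ | Gap (dB) |
|---|---|---|---|
| 0.01 | 0.1038 | 0.1051 | 0.055 |
| 1 | 1.424 | 1.618 | 0.56 |
| 100 | 69.62 | 100.99 | 1.62 |

We can also place the LLAD nonlinearity $g(e)=\alpha e/(1+\alpha|e|)$ on this scale. In the white case with $\zeta_0=0$, equation (6) shows that a tuned step size attains any $s$ with $s^2h_G^2(s)/h_U(s)>\rho$. As $\alpha\to\infty$, the limit of $h_G^2/h_U$ is at least $2(1-\nu)^2/(\pi(\sigma^2+s))$. So LLAD attains every level above

$$\frac{\pi}{2(1-\nu)}\,\zeta_N\le\frac{2\pi}{\mathrm e(1-\nu)}\,\zeta^* .$$

With 5% impulses, no causal filter improves on a tuned LLAD filter by more than 3.9 dB in this setting, at any drift level.

*Scenario 2 (uniform noise):* The two edges of the density make $J(s)$ of order $s^{-1/2}$ as $s\to0$. By Theorem 3, both $\zeta_N$ and $\zeta^*$ are then of order $\rho^{2/3}$ for slow drift, compared with $\rho^{1/2}$ for the least mean square algorithm. An error nonlinearity recovers all but at most 1.68 dB of this unbounded gain.

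## VII. Concluding Remarks

For long filters with independent Gaussian regressors and Gaussian random-walk drift, the entropy of the smoothed noise determines the best possible tracking error through (2). The cost function approach comes within sharp universal constants of this limit.

The gradient filters here use the known noise law and drift statistics, and their guarantees take $p\to\infty$ first. Outside the two noise classes of Theorem 3, the guarantee also needs a known initial state, unless $D>\rho$ at all larger error levels. Tapped-delay-line regressors and online learning of the nonlinearity are not covered.

## Appendix A: Proof of Lemma 3

Write $\boldsymbol\Sigma=\lambda\boldsymbol\Sigma^\circ+\mathrm{diag}(s_{k(t)})$, where $k(t)$ is the block containing $t$. Both $E\,\mathrm{Tr}\,\boldsymbol\Sigma^\circ$ and $E\,\mathrm{Tr}[(\boldsymbol\Sigma^\circ)^2]$ are $O(p)$. By Lemma 2, on $\{\lambda\ge0,\ s_k\ge s_0/2\}$ the functions $U_p$ are uniformly Lipschitz and their Hessians are uniformly bounded above.

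Let $U$ be any locally uniform subsequential limit. Then $U(0,\mathbf s)=\delta\sum_kH(s_k)$. The Hessian bound implies that $\nabla U_p\to\nabla U$ wherever $U$ is differentiable, which is almost everywhere. Fix such an interior point, and put $\mathbf j=(2/\delta)\nabla_{\mathbf s}U$. Lemma 2 gives $0\le j_k\le1/s_k$. In Steps 1–3 we prove

$$\partial_\lambda U=(\partial_\lambda G)(\lambda,\mathbf j).\tag{15}$$

Put $\mathbf K_i=\lambda\mathbf K(\kappa_i)$ and $\boldsymbol\vartheta_i=(\theta_{k,i})_{k\le L}$. With $\mathbf u$ the score of $\mathbf y$ given the regressors, define $\mathbf b_i\in\mathbb R^L$ by

$$b_{i,k}=p^{-1/2}\sum_{t:\,k(t)=k}x_{t,i}u_t .$$

Gaussian conditioning gives $E[\boldsymbol\vartheta_i\mid\text{data}]=\mathbf K_i\mathbf b_i$. With $\mathbf C_i=E[\mathbf b_i\boldsymbol\vartheta_i^T]$, Lemma 2 yields

$$2p\lambda\,\partial_\lambda U_p=\sum_iE[\mathbf b_i^T\mathbf K_i\mathbf b_i]=\sum_i\mathrm{Tr}\,\mathbf C_i .\tag{16}$$

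Primes denote conditionally independent posterior samples, and $\langle\cdot\rangle$ is the posterior average. The posterior of $(\boldsymbol\theta',\mathbf n')$ is the prior reweighted by $\exp(-\|\mathbf z'\|^2/2)/\mathcal Z$, where

$$z_t'=z_t+s_k^{-1/2}\big(n_t-n_t'+\mathbf x_t^T(\boldsymbol\theta_k-\boldsymbol\theta_k')/\sqrt p\big),\qquad k=k(t).$$

By Bayes' rule, the true variables and the posterior samples are exchangeable. In particular, $\mathbf z'$ is unconditionally standard normal.

*Step 1: Concentration of the normalizing constant.* Let $\xi_t=n_t+\sqrt{s_k}z_t$, with density $f_t$. Then

$$\mathcal Z=\mathrm e^{-\iota}\prod_t\sqrt{2\pi s_{k(t)}}\,f_t(\xi_t),\qquad \mathrm e^{-\iota}=E_{\boldsymbol\theta'}\prod_t\frac{f_t(\xi_t+\Delta_t)}{f_t(\xi_t)},$$

where $\Delta_t=\mathbf x_t^T(\boldsymbol\theta_k-\boldsymbol\theta'_k)/\sqrt p$ and $E_{\boldsymbol\theta'}$ is the prior average.

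Let the subscript $-t$ mean that observation $t$ is omitted. By Jensen's inequality and $(\ln f_t)''\ge-1/s_k$,

$$\iota-\iota_{-t}\le\big\langle|(\ln f_t)'(\xi_t)\Delta_t|+\Delta_t^2/(2s_k)\big\rangle_{-t}.$$

The right side is bounded in $L^2$. Indeed, the score has second moment at most $1/s_k$ and is independent of $\Delta_t$, whose fourth moment is bounded. Integration over $\xi_t$ also gives $E\exp(\iota_{-t}-\iota)=1$, which controls the negative part. Hence $E(\iota-\iota_{-t})^2\le C$.

Next, $\nabla_{\boldsymbol\vartheta_i}\iota=\mathbf b_i$. The Gaussian Poincaré inequality and (16) bound the expected variance of $\iota$ over $\boldsymbol\theta$ by $Cp$. The Efron–Stein inequality [22], applied to $\boldsymbol\theta$ and the pairs $(\mathbf x_t,\xi_t)$, gives $\mathrm{Var}(\iota)\le Cp$.

Fix a block $k$. Let $\mathcal Z(\beta)$ be obtained by replacing $s_k$ with $s_k/\beta^2$, keeping $\boldsymbol\theta,\mathbf n,\mathbf z$ and the regressors fixed. Each scalar factor of $\mathcal Z$ in block $k$ has logarithmic derivative $-\beta^{-1}\langle z_t'(z_t'-z_t)\rangle$, where the average is now over the scalar posterior given $\xi_t$. These derivatives are independent over $t$ and bounded in $L^2$. Therefore, in probability,

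$$\frac1p\ln\frac{\mathcal Z(\beta)}{\mathcal Z(1)}\to\psi(\beta)=U(s_k)-U(s_k/\beta^2)-\delta\ln\beta ,$$

where only the changed argument of $U$ is shown. Note that $\psi(1)=0$ and $\psi'(1)=\delta(s_kj_k-1)$.

*Step 2: Concentration of the overlap.* Restrict $\mathbf z,\mathbf z',\mathbf z''$ to block $k$, and put $X=\mathbf z^T\mathbf z'-\|\mathbf z'\|^2$. Then

$$\frac{\mathcal Z(1+\eta)}{\mathcal Z(1)}=\Big\langle\exp\Big(\eta X-\frac{\eta^2}2\|\mathbf z'-\mathbf z\|^2\Big)\Big\rangle .$$

With probability tending to one, $\|\mathbf z'-\mathbf z\|^2\le6\delta p$. Markov's inequality under the posterior then gives, with probability tending to one,

$$\eta X/p\le\psi(1+\eta)+3\delta\eta^2+o(1).$$

Taking small $\eta$ of both signs shows that $X/p\to\psi'(1)$ in probability. By exchangeability and bounded fourth moments,

$$\mathbf z'^T\mathbf z''/p\to\delta s_kj_k\quad\text{in }L^2 .$$

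*Step 3: The differential equation.* Integrate by parts in $x_{t,i}$, using $u_t=\langle z_t'\rangle/\sqrt{s_k}$ and $\partial z'_t/\partial x_{t,i}=(\theta_{k,i}-\theta'_{k,i})/\sqrt{ps_k}$. Summing over block $k$ gives

$$(\mathbf C_i)_{kl}=E\Big\langle\frac{N_k-\|\mathbf z'\|^2+\mathbf z'^T\mathbf z''}{ps_k}\,(\theta_{k,i}-\theta'_{k,i})\,\theta_{l,i}\Big\rangle .$$

The fraction tends to $\delta j_k$ in $L^2$. The remaining factor is bounded in $L^2$ and has mean $(\mathbf K_i-\mathbf K_i\mathbf C_i)_{kl}$. With $\mathbf A=\delta\,\mathrm{diag}(\mathbf j)$, we obtain uniformly in $i$

$$(\mathbf I+\mathbf A\mathbf K_i)\mathbf C_i=\mathbf A\mathbf K_i+o(1).$$

The matrices $\mathbf I+\mathbf A\mathbf K_i$ are bounded and have determinant at least one, so their inverses are bounded. Substitution in (16) proves (15).

*Step 4: Solving the equation.* Write $\mathcal G=\partial_\lambda G$. This is half the $\Pi$-average of $\mathrm{Tr}\,\phi(\mathbf K^{1/2}\mathbf A\mathbf K^{1/2})$, with $\phi(x)=x/(1+\lambda x)$. Hence $\mathcal G$ is smooth, concave and nondecreasing in $\mathbf j$. Put $\mathbf m(\lambda,\mathbf j)=(2/\delta)\nabla_{\mathbf j}\mathcal G\ge0$. By concavity,

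$$\mathbf j'\mapsto\mathcal G(\lambda,\mathbf j')-\tfrac\delta2\,\mathbf j'^T\mathbf m(\lambda,\mathbf j)\quad\text{is maximal at }\mathbf j'=\mathbf j .\tag{17}$$

At any point with all $s_k\ge s_0$, take a limit of gradients at nearby points of differentiability. By (15) and the Hessian bound, this gives $\mathbf j\in[0,1/s_0]^L$ such that, within the domain,

$$U(\lambda+\eta,\mathbf s+\boldsymbol\sigma)\le U(\lambda,\mathbf s)+\eta\,\mathcal G(\lambda,\mathbf j)+\tfrac\delta2\mathbf j^T\boldsymbol\sigma+C(\eta^2+\|\boldsymbol\sigma\|^2).\tag{18}$$

Let $W_{\mathbf j}$ be the expression in braces in (10), and let $W=\inf_{\mathbf j}W_{\mathbf j}$. By (8), $U=W$ at $\lambda=0$.

Fix $\mathbf j^\circ$. By (17) and (18), a forward step $(\eta,-\eta\,\mathbf m(\lambda,\mathbf j^\circ))$ increases $U-W_{\mathbf j^\circ}$ by at most $C\eta^2$. Any target point is reached from $\lambda=0$ by $O(1/\eta)$ such steps, starting at a larger $\mathbf s$. Letting $\eta\to0$ gives $U\le W_{\mathbf j^\circ}$, and hence $U\le W$.

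Conversely, take the backward step $(-\eta,\eta\,\mathbf m(\lambda,\mathbf j))$, with $\mathbf j$ from (18) at the current point. By (17), it increases $U-W_{\mathbf j'}$ by at most $C\eta^2$ for all $\mathbf j'$ simultaneously. The same then holds for $U-W$. Iterating down to $\lambda=0$ and letting $\eta\to0$ gives $U\ge W$. Every subsequential limit therefore equals $W$. $\square$

## Appendix B: Proof of Lemma 5

Given the regressors, write the noiseless outputs as $\mathbf B\boldsymbol\xi$, where $\boldsymbol\xi$ is the standardized weight path. If $\mathbf B$ has full row rank, then $(\boldsymbol\Sigma_r^{-1})_{tt}$ is the least value of $\|\boldsymbol\xi\|^2$ for which $\mathbf B\boldsymbol\xi$ is the $t$th unit vector. For a weight path $(\mathbf v_i)$ with $\mathbf v_0=0$, this squared norm is at most

$$\frac{p^2}{\kappa_-}\sum_i\|\mathbf v_i-\mathbf v_{i-1}\|^2+rp\|\mathbf v_{t_p}\|^2 .$$

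Let $k=\min(t,\lfloor p/4\rfloor)$, and let $\mathbf x^\perp$ be the component of $\mathbf x_t$ orthogonal to all $\mathbf x_i$ with $0<|i-t|<k$. The path

$$\mathbf v_i=\Big(1-\frac{|i-t|}k\Big)_+\frac{\mathbf x^\perp}{\|\mathbf x^\perp\|^2}$$

produces the required unit vector. Since this works for every $t$, we have $\boldsymbol\Sigma_r\succ0$ almost surely.

The variable $\|\mathbf x^\perp\|^2$ is chi-square with at least $p/2+2$ degrees of freedom, so $E\|\mathbf x^\perp\|^{-2}\le2/p$. Hence $E(\boldsymbol\Sigma_r^{-1})_{tt}\le C(1+p/t)$. Lemma 2, Hadamard's inequality and Jensen's inequality now give

$$0\le F_p^s(r)-F_p^0(r)\le\frac1{2p}E\ln\det(\mathbf I+s\boldsymbol\Sigma_r^{-1})\le\frac12\int_0^T\ln\big(1+Cs(1+1/\tau)\big)d\tau .$$

This implies the stated bound. It also shows that $F_p^0$ is finite, so the information identity in the proof of Lemma 4 holds at $s=0$. $\square$

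## Appendix C: Uniformity in Time

We restart the filter using weak side information, and then remove the need for that information by searching a list. This appendix uses the original noise law.

*A coarse filter.* Let $\bar{\mathbf w}_t$ be the sign algorithm with step $1/p$, started at zero, and let $S_t$ be its squared weight error. The conditional mean of $S_{t+1}-S_t$ is at most

$$\frac1p\Big(1+\kappa_+-2\sqrt{2S_t/\pi}\;E_n\big[\mathrm e^{-n^2/(2S_t)}\big]\Big).$$

The variable $(S_{t+1}-S_t)/(2\sqrt{1+S_t})$ dominates the increment of $\sqrt{1+S_t}$. It is conditionally subexponential on the scale $1/p$. Its conditional mean is always at most $C/p$, and is at most $-c/p$ for some $c>0$ when $S_t$ is large.

For large $p$, the function $L_t=\exp\sqrt{1+S_t}$ therefore satisfies $E[L_{t+1}]\le(1-c/(2p))E[L_t]+C/p$. In particular, $\sup_tE[S_t^2]\le C$.

*A list of estimates.* Fix a small $\epsilon>0$ and put $r=\epsilon^6$. By (14), choose $T'$ so that $\zeta_p(\lfloor T'p\rfloor;1/r)\le\zeta^*+\epsilon$ for large $p$. For any $t\ge(T'+2)p$, put $N=\lfloor\epsilon p\rfloor$, $t_1=t-N$ and $t_0=t_1-\lfloor T'p\rfloor$.

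Suppose that we were given

$$\mathbf y=\mathbf z+\sqrt{rp}\,(\mathbf w_{o,t_0}-\bar{\mathbf w}_{t_0}),$$

with $\mathbf z$ an independent standard normal vector. We could then form $\mathbf z+\sqrt{rp}\,\mathbf w_{o,t_0}$. Given this vector alone, $\mathbf w_{o,t_0}$ is Gaussian with covariance at most $\mathbf I/(rp)$. By Remark 2.2, some estimate $\mathbf v(\mathbf y)$ of $\mathbf w_{o,t_1}$, using data before $t_1$, has mean square error at most $\zeta^*+\epsilon$.

Let $A$ be its squared error averaged over $\mathbf z$ only, so that $E[A]\le\zeta^*+\epsilon$. Call $\mathbf y$ *good* if the squared error of $\mathbf v(\mathbf y)$ is at most $(1+\epsilon)A$. By Markov's inequality, $\mathbf y$ is good with conditional probability at least $\epsilon/2$. By Cauchy–Schwarz and the Gaussian likelihood ratio, a purely standard normal vector is good with conditional probability at least $(\epsilon/2)^2\exp(-rpS_{t_0})$.

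Evaluate $\mathbf v$ at $\lceil\exp(2\epsilon^3p)\rceil$ independent standard normal vectors. This needs no side information. On the event $S_{t_0}\le\epsilon^{-3}$, the list contains a good entry with probability $1-o(1)$.

*Selection from the list.* Fix $\omega\ne0$ with $\chi=E[\mathrm e^{\mathrm i\omega n}]\ne0$. Select the entry $\hat{\mathbf v}$ that maximizes

$$\mathrm{Re}\;\frac1{N\chi}\sum_{l=t_1}^{t-1}\exp\big(\mathrm i\omega(d_l-\mathbf x_l^T\mathbf v)\big).$$

Given the list and the weight path, the summands are independent and bounded. The mean of the statistic is the average of $\exp(-\omega^2\|\mathbf w_{o,l}-\mathbf v\|^2/2)$ over $l$.

With probability $1-o(1)$, the path moves by $O(\sqrt\epsilon)$ between $t_1$ and $t$. By Hoeffding's inequality, a deviation of $\sqrt\epsilon$ from the mean has probability at most $2\exp(-c\epsilon^2p)$, which allows a union bound over the list. Thus, outside an event of probability $O(\epsilon^3)+o(1)$,

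$$\exp\big(-\omega^2\|\mathbf w_{o,t}-\hat{\mathbf v}\|^2/2\big)\ge\exp(-\omega^2A/2)-O(\sqrt\epsilon).$$

For fixed $B$ and small $\epsilon$, the squared error is then at most $A+C_B\sqrt\epsilon$ whenever $A\le B$.

Finally, project $\hat{\mathbf v}$ onto the ball of radius $b$ about $\bar{\mathbf w}_t$. If $S_t\le b^2$, the projection does not increase the squared error and caps it at $4b^2$. Otherwise the squared error is at most $4S_t$. Uniformly in $t\ge(T'+2)p$,

$$\zeta_p(t;\zeta_0)\le\zeta^*+\epsilon+C_B\sqrt\epsilon+Cb^2\big(B^{-1}+\epsilon^3+o(1)\big)+C/b^2 .$$

Choose $b$ large, then $B$ large, and then $\epsilon$ small. This proves the uniform upper bound in Theorem 1. $\square$

## Appendix D: Proof of Theorem 2(b)

Set $D(0)=0$. Then $D$ is continuous on $[0,\infty)$ and $\epsilon=\rho-\max_{[0,s]}D>0$. An update changes the squared weight error $S$ by

$$\Delta=-2ge_a/p+g^2\|\mathbf x\|^2/p^2\ \ge\ -e_a^2/\|\mathbf x\|^2 .\tag{19}$$

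Suppose that $S\le s+2$, and let $\hat\Delta$ be the same expression with $\hat g=g\,\mathbf 1\{|g|\le p^{1/8}\}$. Then $\Delta\ge\hat\Delta$ unless $2|e_a|>p^{1/8}\|\mathbf x\|^2/p$, an event of probability $o(1/p)$. Also, $E[\hat\Delta^2]=O(p^{-3/2})$.

In $pE[\hat\Delta]$, replace the factor $\|\mathbf x\|^2/p$ by $1$. Inside $\hat g$, replace $\|\mathbf x\|$ by the norm of the component of $\mathbf x$ orthogonal to $\tilde{\mathbf w}$, which is independent of $(e_a,n)$. The second replacement changes the joint law by $O(p^{-1/2})$ in total variation, so both replacements cost $o(1)$. By (1), conditionally on the past,

$$E[\hat\Delta]\ge-\frac{D(S)+o(1)}p .$$

Let $\hat S_t$ be the squared error just after the update at time $t$. From $\hat S_{t-1}\le s+1$, the next drift increment adds a term with mean $(\rho+o(1))/p$ that is subexponential on the scale $1/p$. Outside an event of probability $o(1/p)$, the increment $\hat S_t-\hat S_{t-1}$ therefore dominates a variable with conditional mean at least $(\rho-D(\hat S_{t-1})-o(1))/p$ and second moment $o(1/p)$. From $\hat S_{t-1}>s+1$, inequality (19) shows that a one-step fall below $s$ has probability $o(1/p)$.

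Put $a_t=\min(s,\epsilon t/(2p))$. The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ now gives

$$E(a_t-\hat S_t)_+^2\le E(a_{t-1}-\hat S_{t-1})_+^2+o(1/p),$$

uniformly in $t$ and in the filter. Summing over $O(p)$ steps yields $\liminf_pE[S_{\lfloor Tp\rfloor}]\ge s$ for every $T>2s/\epsilon$. $\square$
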